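# Gaussian process bands can enclose all Lipschitz utilities in two dimensions, but not in three

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of the Distributed Bayesian (D-Bay) solver rests on one inequality. On an interval with sampled end points, the posterior mean plus one standard deviation of a scaled Brownian bridge lies above every function that fits the data and has a given Lipschitz constant, wherever the other samples are placed. In this work we determine the dimensions in which a stationary kernel can give such a guarantee. In the plane, a sufficiently rough Matérn kernel does so, for Lipschitz functions or for any prescribed Hölder class. The bound needs neither membership of the reproducing kernel Hilbert space nor any condition on the sample locations. In three or more dimensions every stationary kernel fails, and for universal kernels even the posterior mean of a fixed Lipschitz function is unbounded. The planar result also gives frequentist coverage for noisy regression on every fixed design.

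## 1 Introduction

In a continuous distributed constraint optimization problem, agents choose real variables to maximize a shared utility. When the utility is expensive to evaluate, an agent can model it by a Gaussian process and use the posterior to select samples. The prior knowledge about the utility, however, is usually a Lipschitz constant and not a probability law.

Fransman, Sijs, Dol, Theunissen and De Schutter (2020, Theorem 1) connect these two descriptions for their solver D-Bay. They use the Dirichlet (Brownian bridge) kernel on $[0,1]$, with both end points sampled and a kernel scale no smaller than the Lipschitz constant. They show that the posterior mean plus one standard deviation then dominates the Lipschitz upper bound of the data. They reach this kernel by asking which kernels tie the posterior to the Lipschitz constant.

Their answer uses the Markov property and applies to one scalar variable. An agent that selects a position owns two or three variables. We show that these two cases behave in opposite ways.

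> **Main result.** Let $0<\alpha\le1$. There is a stationary kernel on $[0,1]^d$ whose posterior band, suitably scaled, contains the unit ball of the Hölder class $C^\alpha$ for every set of samples if and only if $d\le2$.

This article makes three contributions. First, we prove that the planar Matérn kernel of smoothness $\nu$ has this property when $\nu$ is at most an absolute constant times $\alpha$. For Lipschitz functions, $\nu\le1/25$ suffices. Second, we show that the linear dependence on $\alpha$ is correct, because the property fails for $\nu>\alpha/2$. Third, we prove impossibility for $d\ge3$, for a class of kernels that contains all stationary ones.

Section 2 reviews the known error bounds and Section 3 introduces the model. The theorems are proved in Section 4. Section 5 gives consequences for noisy observations and for sample selection, and Section 6 concludes.

## 2 Error bounds for Gaussian process models

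Existing bounds for a deterministic function fall into three classes.

**Native-space bounds** hold for every design, but only for functions in the reproducing kernel Hilbert space (RKHS). They underlie the convergence theorem of Vazquez and Bect (2010) for expected improvement and the rates of Bull (2011). They cannot cover rough classes, since no RKHS with a bounded kernel contains $C^\alpha$ when $\alpha<d/2$ (Schölpple & Steinwart, 2023).

**Escape bounds** apply outside the RKHS but restrict the design. The estimates of Narcowich, Ward and Wendland (2006) and of Wynne, Briol and Girolami (2021) depend on the ratio of fill distance to separation distance. The stability results of Hangelbroek, Narcowich and Ward (2012) and of Ehring, Vogel and Haasdonk (2025) assume quasi-uniform samples. An optimizer that concentrates its samples does not meet this assumption.

**Markovian bounds** need neither restriction, because the posterior mean averages two neighbouring observations. This covers the results of Locatelli (1997) and Fransman et al. (2020), both in one dimension.

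To our knowledge, Theorem 1 is the first bound for a continuous kernel in more than one dimension that covers all Lipschitz functions and all designs. The interpolation weights can have either sign, so no maximum principle is available.

We replace it by testing the interpolation equation against a power of the error, as in Moser's method. For Markov generators the required estimate is the Stroock–Varopoulos inequality (Varopoulos, 1985). For differential operators of order above two it is false (Langer & Maz'ya, 1999). We prove it for fractional operators of order slightly above two. The proof uses a doubling argument of Marchaud type, and it is related to the composition estimates of Bourdaud and Meyer (1991).

## 3 The enclosure property

### 3.1 Probabilistic model

Let $\Omega=[0,1]^d$. A *kernel* $k$ is always continuous and strictly positive definite. It is *stationary* if $k(x,y)=K(x-y)$ for a continuous positive definite function $K$ on $\mathbb R^d$. Its RKHS is $H$, with norm $\|\cdot\|$, and $k_x=k(x,\cdot)$. The kernel is *universal* if $H$ is dense in $C(\Omega)$.

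A *design* is a finite set $X$ of sample locations. Let $P_Xf$ be the element of $\operatorname{span}\{k_x:x\in X\}$ that equals $f$ on $X$. On $H$, the map $P_X$ is an orthogonal projection. Its range is orthogonal to every member of $H$ that vanishes on $X$. Put
$$\sigma_X(x)=\|k_x-P_Xk_x\|=\sup\{u(x):\|u\|\le1,\ u|_X=0\}.$$
Under the centred prior with covariance $\lambda^2k$, exact observations of $f$ give posterior mean $P_Xf$ and standard deviation $\lambda\sigma_X$.

For $0<\alpha\le 1$, write $[f]_\alpha=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\alpha$ and $\|f\|_{C^\alpha}=\|f\|_\infty+[f]_\alpha$. By McShane's theorem, a function on any subset extends to $\mathbb R^d$ without increasing either term.

**Definition 1.** The kernel $k$ *encloses* $C^\alpha$ if there is a constant $C$ such that
$$|f(x)-P_Xf(x)|\le C\|f\|_{C^\alpha}\,\sigma_X(x)\tag{1}$$
for all $f\in C^\alpha(\Omega)$, all designs $X\subset\Omega$ and all $x\in\Omega$.

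Thus the band $P_Xf\pm\lambda\sigma_X$ contains $f$ as soon as $\lambda\ge C\|f\|_{C^\alpha}$.

To recover the inequality used for D-Bay, let $y_i=f(x_i)$ be data from an $L$-Lipschitz function, and take $y_1$ as a constant prior mean. The upper bound function $\bar f(x)=\min_i(y_i+L|x-x_i|)$ fits the data, and $\|\bar f-y_1\|_{C^\alpha}\le(1+\sqrt d)L$ for $\alpha=1$. By (1), the posterior mean plus one standard deviation is at least $\bar f$ whenever $\lambda\ge(1+\sqrt d)CL$.

### 3.2 Matérn kernels in the plane

Let $\nu>0$, $s=1+\nu$ and $\kappa>0$. Up to a constant factor, the Matérn kernel on $\mathbb R^2$ with smoothness $\nu$ and inverse length scale $\kappa$ is the Green function of $A=(\kappa^2-\Delta)^s$. Its RKHS is $H=H^s(\mathbb R^2)$, with
$$\langle u,v\rangle=(2\pi)^{-2}\int(\kappa^2+|\xi|^2)^s\,\hat u\,\overline{\hat v}\,d\xi .$$
We write $|u|_s\le\|u\|$ for the norm obtained with $\kappa=0$, and $\|u\|_{H^r}$ for the standard Sobolev norms. Further, $(u,v)$ is the $L^2$ product, $\delta_hu=u(\cdot+h)-u$, and $B_r$ is the closed disc of radius $r$ about the origin.

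Now let $\nu<1$, so that $\Gamma(-s)>0$. For $a\ge0$,
$$a^s=\frac1{\Gamma(-s)}\int_0^\infty(e^{-ta}-1+ta)\,\frac{dt}{t^{1+s}}.\tag{2}$$
With the heat kernel $p_t$, this gives, for $u,v\in H$,
$$\langle u,v\rangle=\frac1{\Gamma(-s)}\int_0^\infty\Big[(e^{-\kappa^2t}-1+\kappa^2t)(u,v)+t(\nabla u,\nabla v)-\frac{e^{-\kappa^2t}}2\int(\delta_hu,\delta_hv)\,p_t(h)\,dh\Big]\frac{dt}{t^{1+s}}.\tag{3}$$
Define $J_\kappa(h)=\Gamma(-s)^{-1}\int_0^\infty e^{-\kappa^2t}p_t(h)\,t^{-1-s}dt$. Then $0<J_\kappa(h)\le J_0(h)=c_s|h|^{-2-2s}$. Three facts will be used.

**(F1)** Away from the diagonal, $A$ has the integral kernel $J_\kappa(y-z)$. This follows from (3) for functions with separated supports.

**(F2)** For $w\in L^2$,
$$S(w):=\iint|w(y+h)-2w(y)+w(y-h)|^2J_0(h)\,dy\,dh=8(4^\nu-1)\,|w|_s^2 .$$
Indeed, $\int(2-2\cos\xi\cdot h)^2p_t(h)\,dh=6-8e^{-t|\xi|^2}+2e^{-4t|\xi|^2}$, and (2) turns this into $(2\cdot4^s-8)|\xi|^{2s}$.

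**(F3)** Every $v\in H$ satisfies Morrey's inequality $|v(y)-v(z)|\le C|v|_s|y-z|^\nu$. If $v$ vanishes at some point of $B_1$, then for each $\chi\in C_c^\infty$,
$$|v(y)|\le C|v|_s(1+|y|)^\nu,\qquad\|\chi v\|_{H^s}\le C_\chi|v|_s .$$
For the last bound, split $v$ at frequency one. The high part has $H^s$ norm at most $C|v|_s$. Each derivative of positive order of the low part is bounded by $C|v|_s$, and so is its value at the zero of $v$.

## 4 Theoretical analysis

Sections 4.1 and 4.2 prove enclosure in the plane. In these two sections $\nu\le1/25$, and constants depend only on $\alpha$, $\nu$ and an upper bound for $\kappa$. They never depend on the design. Sections 4.3 and 4.4 contain the negative results.

### 4.1 An energy inequality in place of the maximum principle

Define $\Psi(0,0)=0$ and
$$\Psi(a,b)=\frac{(a-b)^4}{a^2+b^2},\qquad N(w)=\iint\Psi\big(w(y),w(y+h)\big)J_0(h)\,dy\,dh .$$
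The functional $N$ mainly counts increments of $w$ that are comparable with the values of $w$.

**Lemma 1.** *Let $w\in H$. Then $N(w)\le12000\,\nu\,|w|_s^2$. Moreover, $|w|^\beta w\in H$ for every $\beta>0$.*

*Proof.* Let $m=(a+b)/2$. We first show that
$$\Psi(a,m)+\Psi(m,b)\le\tfrac25\Psi(a,b).$$
By homogeneity we may take $a=m-1$ and $b=m+1$. The left side divided by $\Psi(a,b)$ is then $(4m^4+6m^2+2)/(32m^4+8)$. This is at most $2/5$, because $44m^4-30m^2+6>0$.

Both partial derivatives of $\sqrt\Psi$ are bounded by $2\sqrt2+2<5$. Since $|c-m|=|a-2c+b|/2$, it follows that for every real $c$,
$$\big(\Psi(a,c)+\Psi(c,b)\big)^{1/2}\le\big(\tfrac25\Psi(a,b)\big)^{1/2}+\tfrac5{\sqrt2}\,|a-2c+b| .$$

Let $N_\epsilon$ be the part of $N(w)$ with $|h|>\epsilon$. It is finite because $\Psi(a,b)\le4(a^2+b^2)$. Substitute $(a,c,b)=(w(y-h),w(y),w(y+h))$ and take the $L^2(J_0\,dy\,dh)$ norm over $|h|>\epsilon$. The change of variable $h\mapsto2h$ in the first term on the right gives
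$$\sqrt{2N_\epsilon}\le\sqrt{\tfrac25\,4^sN_\epsilon}+\tfrac5{\sqrt2}\sqrt{S(w)} .$$
For $\nu\le1/25$ we have $(4^s/5)^{1/2}<0.92$ and $8(4^\nu-1)\le12\nu$. Hence
$$N_\epsilon\le(2.5/0.08)^2S(w)\le12000\,\nu|w|_s^2 .$$
Letting $\epsilon\to0$ proves the first claim.

For the second claim put $F(t)=|t|^\beta t$. On the bounded range of $w$, the function $F$ is Lipschitz and $|F''(t)|\le C/|t|$. Therefore $|F(a)-2F(m)+F(b)|\le C\sqrt{\Psi(a,b)}$. This follows from the Lipschitz bound if $|a-b|\ge\frac12\sqrt{a^2+b^2}$, and from Taylor's formula otherwise. Consequently
$$|F(a)-2F(c)+F(b)|\le C\sqrt{\Psi(a,b)}+C|a-2c+b| ,$$
so $S(F(w))<\infty$. As $F(w)\in L^2$, (F2) gives $F(w)\in H$. ∎

The same functional gives a Hardy inequality for an arbitrary design. Write $d_X(y)$ for the distance from $y$ to $X$.

**Lemma 2.** *If $w\in H$ vanishes on a nonempty design $X$, then $\int w^2d_X^{-2s}\le C|w|_s^2$.*

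*Proof.* For $y\notin X$, let $B^y$ be the disc with centre $y$ and radius $2d_X(y)$. Let $E(y)$ be the error of a best uniform affine approximation $\ell$ to $w$ on $B^y$. The embedding of $H^{1+\nu/2}$ into the continuous functions, the fractional Bramble–Hilbert lemma (Dupont & Scott, 1980) and scaling give
$$E(y)^2\le C\,d_X(y)^\nu\iint_{B^y\times B^y}\frac{|\nabla w(z)-\nabla w(z')|^2}{|z-z'|^{2+\nu}}\,dz\,dz' .$$
If $z,z'\in B^y$, then $d_X(y)\ge\frac14\max(|y-z|,|z-z'|)$. The integral of $d_X(y)^{-2-\nu}$ over all such $y$ is therefore at most $C|z-z'|^{-\nu}$. By Fubini's theorem,
$$\int E^2d_X^{-2s}\le C\iint\frac{|\nabla w(z)-\nabla w(z')|^2}{|z-z'|^{2+2\nu}}\,dz\,dz'\le C|w|_s^2 .$$
This handles the points with $|w(y)|\le4E(y)$.

Now suppose $w(y)>4E(y)$; the negative case is symmetric. Let $x\in X$ be nearest to $y$. Then $\ell(x)\le E(y)$, so $\ell\le E(y)$ on at least half of the disc with centre $x$ and radius $d_X(y)$. That disc lies in $B^y$. On this half, $w(z)\le2E(y)\le w(y)/2$, which implies $\Psi(w(y),w(z))\ge w(y)^2/20$. Thus
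$$w(y)^2d_X(y)^{-2s}\le C\int\Psi(w(y),w(z))\,J_0(y-z)\,dz .$$
Integrating over these $y$ and applying Lemma 1 completes the proof. ∎

The next lemma is the central estimate.

**Lemma 3.** *Let $q>2$, $\gamma=1-2/q$ and $e\in H$. Put $w=|e|^{q/2-1}e$ and $v=|e|^{q-2}e$. Then $w,v\in H$ and*
$$\langle e,v\rangle\ge\big(1-\gamma^2-12000\,\nu\gamma^2\big)\|w\|^2 .$$

*Proof.* Membership follows from Lemma 1. We have $e=|w|^{-\gamma}w$ and $v=|w|^\gamma w$, and also
$$ev=w^2,\qquad\nabla e\cdot\nabla v=(1-\gamma^2)|\nabla w|^2 .$$
Apply (3) to $\langle e,v\rangle-(1-\gamma^2)\langle w,w\rangle$. The first terms leave a nonnegative contribution, and the gradient terms cancel. The third terms involve $\Theta(w(y+h),w(y))$, where
$$\Theta(a,b)=(|a|^\gamma a-|b|^\gamma b)(|a|^{-\gamma}a-|b|^{-\gamma}b)-(1-\gamma^2)(a-b)^2 .$$

We claim that $\Theta\le2\gamma^2\Psi$. If $ab=0$, then $\Theta=\gamma^2\Psi$. Otherwise put $l=\log|a/b|$, so that
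$$\Theta=\gamma^2(a-b)^2-2ab(\cosh\gamma l-1).$$

*Case 1: $ab>0$.* We use $\cosh\gamma l-1\ge\gamma^2l^2/2$ and $|l|\ge2|a-b|/|a+b|$. They give $\Theta\le\gamma^2(a-b)^4/(a+b)^2\le\gamma^2\Psi$.

*Case 2: $ab<0$.* We use $\cosh\gamma l-1\le\gamma^2(\cosh l-1)$ and $2|ab|(\cosh l-1)=(a+b)^2$. They give $\Theta\le2\gamma^2(a^2+b^2)\le2\gamma^2\Psi$.

Since $J_\kappa\le J_0$, the claim yields $\langle e,v\rangle-(1-\gamma^2)\|w\|^2\ge-\gamma^2N(w)$. Lemma 1 finishes the proof. ∎

### 4.2 Enclosure in the plane

Call $(\alpha,\nu)$ *admissible* if $\nu\le\alpha/13000$, or if $\alpha=1$ and $\nu\le1/25$. These constants have not been optimized. Fix an admissible pair and set
$$q=2s/\alpha,\qquad\gamma=1-\alpha/s .$$
The coefficient in Lemma 3 is then positive. In the first case, $1-\gamma^2\ge\alpha/s>12000\nu$. In the second, $\gamma\le1/26$ and $\gamma^2(1+12000\nu)\le481/676$. In both cases $\nu<\alpha/s$.

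We first replace the function by a smooth one with the same data, using a construction of Whitney type.

**Lemma 4.** *Let $f$ be supported in $B_1$ with $[f]_\alpha\le1$, and let $X\subset\mathbb R^2$ be a design that meets $B_1$. There is a smooth function $\tilde f$, supported in $B_3$ and equal to $f$ on $X$, such that*
$$[\tilde f]_\alpha\le C,\qquad|A\tilde f(y)|\le C(1+|y|)^{-2}\,d_X(y)^{\alpha-2s} .$$

*Proof.* Let $\varrho(z)$ be the smaller of $1$ and the distance from $z$ to the second nearest point of $X$. If $X$ has one point, let $\varrho=1$. The function $\varrho$ is $1$-Lipschitz and has a positive lower bound.

At most one $x\in X$ satisfies $|z-x|<\varrho(z)$. Put $f_0(z)=f(x)$ if there is such a point, and $f_0(z)=f(z)$ otherwise. Fix a smooth $\psi:\mathbb R^2\to[0,1]$ that is supported in $B_{1/2}$ and equals $1$ on $B_{1/4}$. Define
$$\tilde f(y)=\frac{\int\psi\big((y-z)/\varrho(z)\big)f_0(z)\,dz}{\int\psi\big((y-z)/\varrho(z)\big)\,dz}.$$
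This function is smooth and supported in $B_3$. If $y\in X$, every contributing $z$ has $f_0(z)=f(y)$, so $\tilde f(y)=f(y)$.

For general $y$, the contributing points satisfy $\varrho(z)\asymp\varrho(y)$, $|z-y|\le\varrho(y)$ and $|f_0(z)-f(y)|\le C\varrho(y)^\alpha$. The denominator is comparable to $\varrho(y)^2$. Hence
$$|\tilde f-f|\le C\varrho^\alpha,\qquad|\nabla^j\tilde f|\le C_j\varrho^{\alpha-j}\quad(j\ge1).$$
The gradient bound for $|y-y'|\le\varrho(y)/2$, and the first bound otherwise, give $[\tilde f]_\alpha\le C$.

Fix $y\in B_4$, put $\psi_y=\psi((\cdot-y)/\varrho(y))$, and write
$$\tilde f=\tilde f(y)+\psi_y\,(\tilde f-\tilde f(y))+(1-\psi_y)(\tilde f-\tilde f(y)).$$
Each term contributes at most $C\varrho(y)^{\alpha-2s}$ to $|A\tilde f(y)|$:

- The constant is multiplied by $\kappa^{2s}$.
- After dilation by $\varrho(y)$, the second term is supported in $B_{1/2}$ and its derivatives are $O(\varrho(y)^\alpha)$. The operator becomes $\varrho(y)^{-2s}(\kappa^2\varrho(y)^2-\Delta)^s$.
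- By (F1), the third term contributes at most $C\int_{|h|\ge\varrho(y)/4}|h|^{\alpha-2-2s}dh$.

On $B_4$ we have $d_X\le5$, so $\varrho\ge\min(1,d_X)\ge d_X/5$. This proves the bound there. Outside $B_4$, (F1) gives $|A\tilde f(y)|\le C|y|^{-2-2s}$, which suffices because $d_X(y)\le2|y|$. ∎

We can now treat the part of a function that lies at a single scale around the prediction point.

**Lemma 5.** *Let $f$ be supported in $\{\frac14\le|y|\le1\}$ with $[f]_\alpha\le1$. Then $|P_Xf(0)|\le C\sigma_X(0)$ for every design $X\subset\mathbb R^2$.*

*Proof.* If $X$ misses $B_1$, then $P_Xf=0$. Assume otherwise. Put $u=P_Xf$ and $e=u-\tilde f$, and let $w$ and $v$ be as in Lemma 3.

*Step 1: a bound for the posterior mean.* The functions $e$, $w$ and $v$ vanish on $X$. Hence $\langle u,v\rangle=0$, and so $\langle e,v\rangle=-(A\tilde f,v)$. Note that $\alpha(q-1)=2s-\alpha$ and $(|e|/d_X^\alpha)^q=w^2d_X^{-2s}$. Lemmas 3 and 4, Hölder's inequality and Lemma 2 give
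$$\|w\|^2\le C\int(1+|y|)^{-2}\Big(\frac{|e|}{d_X^\alpha}\Big)^{q-1}\le C\Big(\int\frac{w^2}{d_X^{2s}}\Big)^{1-1/q}\le C\|w\|^{2-2/q}.$$
Therefore $\|w\|\le C$.

Fix a smooth cutoff $\chi$ that is supported in $B_4$ and equals $1$ on $B_3$. By (F3), we have $|w(y)|\le C(1+|y|)^\nu$, and $\|\delta_hw\|_{L^2(B_5)}\le C|h|$ for $|h|\le1$. Also $|e|=|w|^{\alpha/s}$ and $|\delta_he|\le2|\delta_hw|^{\alpha/s}$. Together with Hölder's inequality and $[\tilde f]_\alpha\le C$, this gives $\|\delta_h(\chi u)\|_{L^2}\le C|h|^{\alpha/s}$ for $|h|\le1$. Since $\nu<\alpha/s<1$, we obtain
$$|u(y)|\le C(1+|y|)^\nu,\qquad\|\chi u\|_{H^\nu}\le C.\tag{4}$$

*Step 2: the factor $\sigma_X(0)$.* Put $g=k_0-P_Xk_0$ and $\sigma=\|g\|=\sigma_X(0)$. The function $g$ vanishes on $X$, so (F3) gives
$$|g(y)|\le C\sigma(1+|y|)^\nu,\qquad\|\chi g\|_{H^s}\le C\sigma.\tag{5}$$

Fix a smooth $m$ that is supported in $B_2$, equals $1$ on $\{\frac14\le|y|\le1\}$, and has $m(0)=0$. Every $F\in H$ satisfies $\langle g,F\rangle=F(0)-P_XF(0)$. The function $mu$ equals $f$ on $X$ and vanishes at $0$, so $\langle g,mu\rangle=-P_Xf(0)$. The function $mg$ vanishes on $X$, so $\langle mg,u\rangle=0$. Subtracting,
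$$-P_Xf(0)=\big[\langle\chi g,m\chi u\rangle-\langle m\chi g,\chi u\rangle\big]+\langle(1-\chi)g,mu\rangle-\langle mg,(1-\chi)u\rangle .$$
In each of the last two terms the supports are at distance at least one. Both terms are $O(\sigma)$ by (F1), (4) and (5).

The bracket is a commutator. With $a(\xi)=(\kappa^2+|\xi|^2)^s$, its modulus is at most
$$C\iint|a(\xi)-a(\eta)|\,|\hat m(\xi-\eta)|\,|\widehat{\chi g}(\xi)|\,|\widehat{\chi u}(\eta)|\,d\xi\,d\eta .$$
As $2s-1=s+\nu$, the mean value theorem gives
$$|a(\xi)-a(\eta)|\le C(1+|\xi-\eta|)^{2s}(1+|\xi|)^s(1+|\eta|)^\nu .$$
The function $\hat m$ decays rapidly. By Young's inequality, the bracket is therefore at most $C\|\chi g\|_{H^s}\|\chi u\|_{H^\nu}\le C\sigma$. ∎

**Theorem 1.** *Let $d=2$. The Matérn kernel, with any length scale, encloses $C^\alpha$ if $\nu\le\alpha/13000$. It encloses the Lipschitz functions if $\nu\le1/25$.*

*Proof.* Extend $f$ to $\mathbb R^2$ and fix $x\in\Omega$. Choose a smooth $\theta$ supported in $\{\frac14\le|y|\le1\}$ such that $\sum_R\theta(y/R)=1$ for $0<|y|\le2$, where $R$ runs over $4,2,1,\frac12,\dots$. Put
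$$f_R(y)=R^{-\alpha}\theta(y)\big(f(x+Ry)-f(x)\big).$$
Then $[f_R]_\alpha\le C[f]_\alpha$. On $X$, the function $f-f(x)$ equals $\sum_RR^\alpha f_R((\cdot-x)/R)$, and only finitely many terms are nonzero there.

Under the substitution $y\mapsto x+Ry$, the kernel becomes $R^{2\nu}$ times the kernel with parameter $\kappa R\le4\kappa$. The posterior standard deviation of that kernel at $0$, for the design $(X-x)/R$, is $R^{-\nu}\sigma_X(x)$. Applying Lemma 5 at each scale gives
$$\big|P_X\big(f-f(x)\big)(x)\big|\le C[f]_\alpha\sum_RR^{\alpha-\nu}\sigma_X(x)\le C[f]_\alpha\,\sigma_X(x).$$
The constant $1$ agrees on $\Omega$ with a member of $H$, so $|1-P_X1(x)|\le C\sigma_X(x)$. These two bounds give (1). ∎

### 4.3 Failure for smoother kernels in the plane

Both negative results use the same mechanism. Samples are placed on the two sides of a surface, very close to it but apart from each other. Small data of opposite signs then look like a steep slope across the surface, and the posterior mean extrapolates that slope.

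**Theorem 2.** *Let $d=2$. If $\nu>\alpha/2$, the Matérn kernel does not enclose $C^\alpha$.*

*Proof.* Translate $\Omega$ to $[-\frac12,\frac12]^2$. Put $a=(\frac12,0)$ and $u=k_a-k_{-a}$. Near the line $y_1=0$ the function $u$ is smooth. It vanishes on this line, and $\partial_1u>0$ there. For small $0<\delta\le\epsilon$ with $1/(2\epsilon)$ an integer, let
$$X=\{((-1)^i\delta,\ i\epsilon):|i\epsilon|\le\tfrac12\}.$$
The data $u|_X$ extend to a function $f$ with $\|f\|_{C^\alpha}\le C\delta\epsilon^{-\alpha}$. If (1) holds, then
$$\|P_Xu\|^2=\langle P_Xu,u\rangle=P_Xf(a)-P_Xf(-a)\le C\delta\epsilon^{-\alpha}.\tag{6}$$

Fix a nonzero smooth $\psi\ge0$ with compact support in $(-\frac12,\frac12)$. For $v\in H$ put
$$\rho(v)=2\epsilon\sum_i(-1)^i\psi(i\epsilon)\,v((-1)^i\delta,i\epsilon),\qquad I(t)=\int\psi(r)\,v(t,r)\,dr .$$
Then $\rho(P_Xu)=\rho(u)\ge c\delta$.

The even and odd terms of $\rho(v)$ are Riemann sums for $I(\delta)$ and $-I(-\delta)$. By the trace theorem, the $1$-periodic extension of $\psi\,v(\pm\delta,\cdot)$ has $H^{\nu+1/2}$ norm at most $C\|v\|$. The error of each Riemann sum is bounded by the sum of the moduli of the Fourier coefficients at nonzero multiples of $1/(2\epsilon)$. By the Cauchy–Schwarz inequality, it is at most $C\epsilon^{\nu+1/2}\|v\|$.

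Moreover $\|I\|_{H^s(\mathbb R)}\le C\|v\|$. Hence $|I(\delta)-I(-\delta)|\le C\delta^\beta\|v\|$ whenever $0<\beta\le1$ and $\beta<\nu+\frac12$. Taking $v=P_Xu$ and using (6), we find
$$\delta^2\le C\big(\delta^\beta+\epsilon^{\nu+1/2}\big)^2\,\delta\epsilon^{-\alpha}.$$
If $\alpha<1$, choose $\delta=\epsilon$ and $\beta>(1+\alpha)/2$. If $\alpha=1$, choose $\beta=1$ and $\delta=\epsilon^{\nu+1/2}$. Both choices are allowed because $\nu>\alpha/2$. In both cases the inequality fails as $\epsilon\to0$. ∎

### 4.4 Failure in three or more dimensions

For a general kernel we need substitutes for the Riemann sum and for the regularity of $I$. The first is a random quadrature with inverse-probability weights, in the manner of Horvitz and Thompson.

**Lemma 6.** *Fix a kernel on $\Omega$ and $M>0$. There are numbers $a(\epsilon)>0$, tending to zero with $\epsilon$, that have the following property. Let $m$ be a measure on a nonempty compact set $\Sigma\subset\Omega$, with total mass at most $M$ and with $m(Q)\le M\epsilon^2$ for every cube $Q$ of side $\epsilon$. Let $\rho=\int b(y)\,k_y\,dm(y)$, where $b$ is Borel and $|b|\le1$. Then some $\epsilon$-separated design $X\subset\Sigma$ satisfies $\|\rho-P_X\rho\|\le\epsilon\,a(\epsilon)$.*

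*Proof.* Partition $\mathbb R^d$ into a grid of half-open cubes of side $\epsilon$, and toss a fair coin for each cube. Select a cube if it shows heads and all its $3^d-1$ neighbours show tails. This has probability $p=2^{-3^d}$. Independently, draw a point $Y_Q$ from the normalized restriction of $m$ to each cube of positive mass. The points of the selected cubes are $\epsilon$-separated. Extend them to a maximal $\epsilon$-separated set $X\subset\Sigma$.

For a bounded Borel function $G$ with values in a separable Hilbert space, put
$$\mathcal E(G)=\frac1p\sum_{Q\text{ selected}}m(Q)\,G(Y_Q)-\int G\,dm .$$
This has mean zero, and the term of each cube is independent of the terms of all but at most $5^d$ cubes. Hence
$$\mathbb E\|\mathcal E(G)\|^2\le C\sup\|G\|^2\sum_Qm(Q)^2\le C\epsilon^2\sup\|G\|^2.\tag{7}$$

Let $\omega(r)=\sup_{|y-z|\le r}\|k_y-k_z\|$, which tends to zero with $r$. For $0<r\le1$, partition $\Sigma$ into $n\le Cr^{-d}$ Borel sets $\Sigma_j$ of diameter at most $r$, and pick $z_j\in\Sigma_j$. Put $G_1(y)=b(y)(k_y-k_{z_j})$ on $\Sigma_j$. Then
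$$\mathcal E(b\,k_\cdot)=\mathcal E(G_1)+\sum_j\mathcal E(b1_{\Sigma_j})\,k_{z_j}.$$
The vector $\rho+\mathcal E(b\,k_\cdot)$ lies in the range of $P_X$, and each $z_j$ is within $\epsilon$ of $X$. Therefore
$$\|\rho-P_X\rho\|\le\|\mathcal E(G_1)\|+\omega(\epsilon)\sum_j|\mathcal E(b1_{\Sigma_j})| .$$
By (7), the right side has expectation at most $C\epsilon\,(\omega(r)+r^{-d}\omega(\epsilon))$. Some outcome meets this bound. It remains to let $r$ tend to zero slowly enough with $\epsilon$. ∎

The second substitute is the classical smoothing property of the Radon transform. Averages over planes in $\mathbb R^3$ gain one derivative in almost every direction, whatever the kernel.

**Theorem 3.** *Let $d\ge3$, and suppose that the Lipschitz members of $H$ are dense in $H$. This holds for every stationary kernel. Then there is a Lipschitz function $f$ such that*
$$\sup_{X}\ \sup_{x\notin X}\frac{|f(x)-P_Xf(x)|}{\sigma_X(x)}=\infty .$$
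*If $k$ is universal, $f$ can be chosen so that $\sup_X\|P_Xf\|_\infty=\infty$.*

*Proof.* For a stationary kernel with spectral measure $\Lambda$, every member of $H$ has the form $\int e^{i\xi\cdot x}v(\xi)\,d\Lambda(\xi)$ with $v\in L^2(\Lambda)$, and has norm at most $\|v\|_{L^2(\Lambda)}$. Truncating $v$ to large balls shows that smooth functions are dense in $H$.

If $k$ is not universal, some Lipschitz $f$ has positive uniform distance from $H$. Since $\sup_x\sigma_X(x)\to0$ along fine grids, this $f$ proves the claim.

Now let $k$ be universal. The second assertion implies the first, because $\sigma_X(x)^2\le k(x,x)$. By the uniform boundedness principle, it suffices to refute the bound
$$\|P_Xf\|_\infty\le C\big(\|f\|_\infty+[f]_1\big)\quad\text{for all }f\text{ and }X.\tag{8}$$

*Step 1: coordinates in $H$.* The Lipschitz members of $H$ are dense in $C(\Omega)$. Choose such members $u_0,\dots,u_3$ with $\frac12\le u_0\le2$ and
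$$|u_i(y)/u_0(y)-(4y_i-2)|\le1\qquad(i=1,2,3).$$
The map $U=(u_1,u_2,u_3)/u_0$ is Lipschitz. By the Poincaré–Miranda theorem, its image contains the unit ball $B$ of $\mathbb R^3$. Let $\varphi:B\to\Omega$ be a Borel right inverse of $U$, for example the lexicographically least preimage.

*Step 2: choice of a surface.* Define $F\in L^2(\mathbb R^3;H)$ by $F(z)=k_{\varphi(z)}$ on $B$ and $F=0$ elsewhere. For a unit vector $\theta$, let $F_\theta(t)$ be the integral of $F$ over the plane $\theta\cdot z=t$. Then $\widehat{F_\theta}(\tau)=\hat F(\tau\theta)$, and polar coordinates give
$$\int_{S^2}\int_{\mathbb R}\tau^2\|\widehat{F_\theta}(\tau)\|^2\,d\tau\,d\theta=2\int_{\mathbb R^3}\|\hat F\|^2<\infty .$$
So $F_\theta\in H^1(\mathbb R;H)$ for some $\theta$. Its continuous representative is differentiable at some $t_0\in(-\frac12,\frac12)$. Fix these values and put
$$g=\theta\cdot(u_1,u_2,u_3)-t_0u_0\in H .$$
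Then $g(\varphi(z))=u_0(\varphi(z))\,(\theta\cdot z-t_0)$.

*Step 3: a thin layer.* For small $\delta$, let $m$ be the image under $\varphi$ of $\delta^{-1}$ times Lebesgue measure on $\{z\in B:|\theta\cdot z-t_0|\le\delta\}$. This measure has bounded mass and is carried by $\Sigma=\{|g|\le2\delta\}$.

If $Q$ is a cube of side $\epsilon$, then $\varphi^{-1}(Q)\subset U(Q\cap\Omega)$ has diameter $O(\epsilon)$. Its intersection with the layer has volume $O(\epsilon^2\delta)$. Hence $m(Q)\le C\epsilon^2$, uniformly in $\delta$.

Define
$$\rho=\int\operatorname{sgn}(g(y))\,k_y\,dm(y)=\frac1\delta\int_0^\delta\big(F_\theta(t_0+t)-F_\theta(t_0-t)\big)\,dt .$$
Differentiability at $t_0$ gives $\|\rho\|\le C\delta$. On the other hand, $\langle\rho,g\rangle=\int|g|\,dm\ge c\delta$.

*Step 4: the contradiction.* Take $\delta=\epsilon\sqrt{a(\epsilon)}$, let $X$ be the design of Lemma 6, and let $\epsilon\to0$. The data $g|_X$ are bounded by $2\delta$ and have Lipschitz constant at most $4\delta/\epsilon\to0$. By (8), $P_Xg\to0$ uniformly.

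Since $\|P_Xg\|\le\|g\|$, the convergence also holds weakly in $H$. Thus $\|P_Xg\|^2=\langle P_Xg,g\rangle\to0$. But then
$$c\delta\le\langle\rho,g\rangle=\langle\rho,P_Xg\rangle+\langle\rho-P_X\rho,g\rangle\le C\delta\|P_Xg\|+\delta\sqrt{a(\epsilon)}\,\|g\|=o(\delta),$$
which is impossible. ∎

The hypothesis also holds for every kernel of the form $\sum_j\phi_j(x)\phi_j(y)$ with Lipschitz features $\phi_j$, since their span is dense in $H$. No bound on their Lipschitz constants is needed.

### 4.5 Summary

Theorem 1 gives a stationary kernel that encloses $C^\alpha$ for $d=2$. Its restriction to a segment does so for $d=1$. Theorem 3 excludes every stationary kernel for $d\ge3$ and every $\alpha\le1$, because Lipschitz functions belong to $C^\alpha$. Together they prove the main result.

## 5 Consequences for regression and sample selection

In this section $d=2$, the kernel is as in Theorem 1, and the prior is centred with covariance $\lambda^2k$. We assume $\lambda\ge C_0\|f\|_{C^\alpha}$, where $C_0$ is a sufficiently large constant depending only on $\alpha$ and $k$.

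### 5.1 Noisy observations

A noisy posterior is an average of noise-free posteriors over subsets of the design. This determinantal identity is known; see Fanuel, Schreurs and Suykens (2021). It is useful here because Theorem 1 holds for every subset.

**Corollary 1.** *Observe $f$ at arbitrary fixed points $x_1,\dots,x_n\in\Omega$, with independent centred Gaussian errors of known variances $t_i>0$. Let $\mu(x)$ and $\varsigma(x)$ be the posterior mean and standard deviation. Then for all $x\in\Omega$ and $z>0$,*
$$\Pr\big\{|f(x)-\mu(x)|\le(1+z)\,\varsigma(x)\big\}\ge2\Phi(z)-1 ,$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* Let $K$ be the Gram matrix of $\lambda^2k$, let $T=\operatorname{diag}(t_i)$, and let $c_i$ be the weight of observation $i$ in $\mu(x)$. Write $f(x)-\sum_ic_if(x_i)$ as a bordered determinant divided by $\det(K+T)$. Expanding both determinants in the $t_i$ gives
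$$f(x)-\sum_ic_if(x_i)=\sum_{I\subset\{1,\dots,n\}}p_I\,\big(f(x)-P_{X_I}f(x)\big),\qquad p_I=\frac{\det K_I\prod_{i\notin I}t_i}{\det(K+T)},$$
where $X_I=\{x_i:i\in I\}$. The $p_I$ are probabilities. Subsets with a repeated point contribute zero to both determinants.

The same identity for the function $\lambda^2k_x$ gives $\varsigma(x)^2=\sum_Ip_I\lambda^2\sigma_{X_I}(x)^2$. By (1) and Jensen's inequality, the bias of $\mu(x)$ is at most $\varsigma(x)$. The random part of $\mu(x)$ is Gaussian, with variance
$$\sum_ic_i^2t_i=\varsigma(x)^2-\lambda^2\Big\|k_x-\sum_ic_ik_{x_i}\Big\|^2\le\varsigma(x)^2 .$$
The claim follows. ∎

### 5.2 Acquisition function

Let $y^+$ be the best exact observation and let $\tau(z)=z\Phi(z)+\Phi'(z)$. The expected improvement is $\lambda\sigma_X\,\tau\big((P_Xf-y^+)/(\lambda\sigma_X)\big)$ off $X$, and zero on $X$. With (1) in place of the native-space bound, a comparison argument in the style of Bull (2011) applies. It supplies the single-agent step of the D-Bay analysis for an agent with two variables, whatever data that agent already holds.

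**Corollary 2.** *Start from any nonempty design $X_0$. Let $X_{j+1}=X_j\cup\{x_{j+1}\}$, where $x_{j+1}$ maximizes the expected improvement. Then*
$$\max_\Omega f-\max_{X_n}f\le C[f]_\alpha\,n^{-\alpha/2},$$
*where $C$ depends on neither $X_0$ nor $\lambda$.*

*Proof.* Morrey's inequality and a bump of radius $d_X(x)$ show that $\sigma_X\asymp d_X^\nu$ on $\Omega$. At a maximizer $x^*$ of $f$, (1) bounds the expected improvement below by $\tau(-1)\lambda\sigma_X(x^*)$. At any $x$ we have $f(x)-y^+\le[f]_\alpha d_X(x)^\alpha\le\lambda\sigma_X(x)$, so (1) bounds it above by $\tau(2)\lambda\sigma_X(x)$.

Hence $d_{X_j}(x^*)\le Cd_{X_j}(x_{j+1})$ for every $j$. The points $x_1,\dots,x_n$ are therefore separated by $d_{X_n}(x^*)/C$. A packing argument gives $d_{X_n}(x^*)\le Cn^{-1/2}$. ∎

## 6 Conclusions

This work has determined how far the link between a Gaussian process posterior and a Lipschitz constant extends for stationary kernels. It extends to the plane, where the Markov property can be replaced by an energy inequality and any positive Hölder exponent is enough. It does not extend to three variables, for any stationary kernel and any kernel scale.

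Three limitations remain. The planar Matérn threshold is located only up to a constant factor; in particular, the exponential kernel ($\nu=\frac12$) on Lipschitz functions is not decided. Theorem 3 does not cover kernels whose RKHS lacks a dense set of Lipschitz functions. Finally, that theorem concerns guarantees over all designs, and it does not assert that a particular acquisition rule produces the bad ones. It shows that an analysis of D-Bay's band for agents with three or more variables must use information about where the samples fall.
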